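# The Cost of Fast Decisions in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dudík et al. (2011) showed that a cost-sensitive classification oracle suffices for optimal regret in i.i.d. contextual bandits, and the running time over $T$ rounds was later lowered to about $T^{3/2}$. We show that a learner that decides quickly cannot improve this exponent. Suppose a learner with $K$ actions calls the oracle between rounds and evaluates at most $J$ policies before each action. Then regret $\tilde O(\sqrt{KT})$ against polynomially many policies requires oracle inputs of total size
$$\tilde\Omega\Big(KT+\frac{(KT)^{3/2}}{K+J}\Big).$$
We give an algorithm that attains this bound for every $J$. Learners that sample from a smoothed distribution over policies have $J=1$. For $J=1$, two actions and a linear budget, the best possible regret is $\tilde\Theta(T^{5/9})$.

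## 1 INTRODUCTION

A contextual bandit learner built on a classification oracle goes through three steps in each round:

1. It *trains*, by passing weighted examples to the oracle and receiving policies.
2. It *decides*, by evaluating some of those policies on a new context and picking one of $K$ actions.
3. It observes the reward of that action and of no other.

We call the total size of the oracle inputs in Step 1 the learner's *work*. We call the largest number of policy evaluations in any one decision its *latency*. Work is a lower bound on running time, however fast the oracle is. Latency measures how long a user may have to wait.

In supervised learning the two costs do not conflict. Retraining whenever the data doubles gives optimal regret with $O(KT)$ work and latency one. We prove that under bandit feedback they do conflict. For fixed $K$, near-optimal regret forces their product to be $\tilde\Omega(T^{3/2})$. Throughout, tildes hide powers of $\ln T$.

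### 1.1 PREVIOUS WORK AND MOTIVATION

Epoch-greedy (Langford and Zhang, 2007) uses the oracle to obtain regret of order $T^{2/3}$. The RandomizedUCB algorithm of Dudík et al. (2011) reaches regret $\tilde O(\sqrt{KT\ln N})$ against $N$ policies, in time polynomial in $T$, $K$ and $\ln N$. Agarwal et al. (2014) reach the same regret with $\tilde O(\sqrt{KT/\ln N})$ calls on up to $T$ examples each, so their work grows as $T^{3/2}$. Both algorithms act by drawing either one policy or a uniformly random action. Their latency is one, since propensities can be computed after acting.

The known lower bounds do not say whether $T^{3/2}$ is necessary.

1. Agarwal et al. (2014) bound the support size of solutions to their own optimization problem. This does not constrain other learners. Even a general bound of $\sqrt T$ calls would leave linear time possible, because the calls might be small.
2. Hazan and Koren (2016) and Attias et al. (2026) prove oracle lower bounds for adversarial sequences, whereas our data are i.i.d.
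3. Marinov (2027) shows that sampling from a distribution over policies precludes first-order regret bounds. That obstruction is statistical and is consistent with $\sqrt T$ regret.

Under realizability, $O(\log T)$ calls to a regression oracle suffice (Simchi-Levi and Xu, 2022). We make no such assumption. We know of no earlier superlinear lower bound on running time in the i.i.d. agnostic setting.

Several of our ingredients come from elsewhere. Daskalakis and Golowich (2024) also charge oracle calls by their size. Okoroafor (2026) hides planted hypotheses from an oracle, in a lower bound for multicalibration. Our lower bound uses the $\varepsilon$-nets of Haussler and Welzl (1987) and the change of measure of Auer et al. (2002). Our algorithm keeps the low-variance exploration principle of Dudík et al. (2011) and the epochs of Agarwal et al. (2014). It adds greedy set cover (Chvátal, 1979), rejection sampling (Zadrozny et al., 2003) and a variance penalty (Swaminathan and Joachims, 2015). Its level-by-level corrections resemble multicalibration (Hébert-Johnson et al., 2018).

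### 1.2 WHAT WE PROVE

Section 3 proves the main result. The parameter $\rho$ measures how far the regret is from $\sqrt{KT}$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all $K\ge2$, $J\ge1$ and $1\le\rho\le c(T/K)^{1/6}$. If a learner with latency $J$ and work $W$ has expected regret at most $\rho\sqrt{KT}$ on every instance with $N\le T^{29}$ policies, then*
$$W\ \ge\ c\left(\frac{KT}{\rho^{6}}+\frac{(KT)^{3/2}}{\rho^{9}\,\big(K+\rho^2(J-1)\big)}\right).$$

The learner may choose its $J$ evaluations adaptively and combine them in any way. It may also know the context distribution. Section 4 gives the converse.

**Theorem 8.** *For all $J\ge1$ and $\rho\ge1$, Algorithm 1 has latency at most $J$ and work*
$$O\left(T+\frac{KT}{\rho^6}+\frac{(KT)^{3/2}}{\rho^9(K+J)}\right).$$
*On every instance, with probability at least $1-\delta$, its regret is $O\big(\rho\,\ln^3T\,\sqrt{KT\ln(NKT/\delta)}\big)$.*

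For classes of polynomial size, the two theorems have the following consequences.

1. The least work compatible with regret $\tilde O(\sqrt{KT})$ is $\tilde\Theta\big(KT+(KT)^{3/2}/(K+J)\big)$.
2. For fixed $K$, the $T^{3/2}$ running time of Agarwal et al. (2014) is optimal, up to logarithms, among learners of polylogarithmic latency. No better solver for the RandomizedUCB program can lower the exponent. Near-linear work requires latency $\tilde\Omega(\sqrt T)$.
3. For $K=2$, $J=1$ and $T\le W\le T^{3/2}$, the best regret is $\tilde\Theta(T^{2/3}W^{-1/9})$. At $W=T$ this is $\tilde\Theta(T^{5/9})$.

Some questions remain open. For intermediate $J$ the two bounds can differ by a factor $\rho^2$, which matters only when the regret is far from optimal. We do not determine the dependence on $\ln N$ for superpolynomial classes. The model also excludes learners that call the oracle on the current context before acting, as Syrgkanis et al. (2016) do.

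## 2 SETTING AND DEFINITIONS

### 2.1 THE SETTING

There is a context space $X$, a set $A$ of $K\ge2$ actions, and an indexed family $\Pi$ of $N$ policies $\pi:X\to A$. In round $t$, a pair $(x_t,\vec r_t)\in X\times[0,1]^A$ is drawn independently from a distribution $D$. The learner sees $x_t$, picks $a_t$, and sees $r_t=r_t(a_t)$. It knows $T$, $K$ and $N$.

For any rule $f$ that maps contexts to possibly random actions, let $\eta_D(f)$ be its expected reward. Let $\pi_{\max}$ maximize $\eta_D$ over $\Pi$, and put $\Delta_D(f)=\eta_D(\pi_{\max})-\eta_D(f)$. The *regret* is $\sum_{t\le T}(\eta_D(\pi_{\max})-r_t)$.

A *pair* is an element $z=(x,a)$ of $X\times A$. We identify a policy with its graph, so $z\in\pi$ means $\pi(x)=a$.

### 2.2 WORK AND LATENCY

**Definition 1.** An *argmax oracle* takes pairs $z_1,\dots,z_n$ with real weights $w_1,\dots,w_n$. It returns the index of a policy that maximizes $\sum_i w_i\,\mathbb I(z_i\in\pi)$. The *size* of the call is $n\ge1$.

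This is the oracle of Dudík et al. (2011), with no charge for zero entries of the reward vectors. An *instance* consists of $D$, $\Pi$ and such an oracle.

The learner accesses $\Pi$ in two ways. It can call the oracle between rounds. It can also, at any time, *evaluate* a previously returned policy on any context.

**Definition 2.** A learner has *work* $W$ if the sizes of its calls always sum to at most $W$. It has *latency* $J$ if it always makes at most $J$ evaluations between seeing $x_t$ and picking $a_t$.

All other computation is free, except that we allow at most $T^5$ evaluations in total. This limit only stops the learner from tabulating policies in advance. Any other polynomial limit would do, with a larger exponent in $N$.

## 3 THE LOWER BOUND

The hard class contains $M$ *planted* policies and many *decoys*. One planted policy earns a small bonus on a rare set of pairs, so the learner must explore such pairs. Planted policies reach them almost for free. Decoys reach them equally often, but also make some extra mistakes.

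Both kinds of policy take many random gambles as well. The gambles hide the decoys' mistakes, so only a large oracle call can return a planted policy. A learner with small latency cannot strip the gambles from a decoy, because a few evaluations do not distinguish a gamble from a rare pair.

### 3.1 THE CONSTRUCTION

Fix an integer $M$ with $4K\le M\le\sqrt{KT}$. Then $T\ge16K\ge32$. Define
$$\mu=\frac1M,\qquad \gamma=\frac1{16}\Big(\frac{M^2}{KT}\Big)^{1/3},\qquad \sigma=\frac1{4K+4(J-1)/\gamma},\qquad \omega=(1-2\mu)^{J-1}.$$
These satisfy
$$\gamma\le\tfrac1{16},\qquad \sigma+\mu\le\tfrac1{2K},\qquad \sigma(J-1)\le\tfrac\gamma4. \tag{3.1}$$

Contexts are uniform on a set $X$ of size $T^9$. Call $K'=\lfloor K/2\rfloor$ of the actions *risky* and the others *safe*. Each pair with a risky action independently receives one of four equally likely types.

| Type | Planted rate $p$ | Decoy rate $q$ | Base reward |
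|---|---|---|---|
| dead | $0$ | $0$ | $0$ |
| rare | $\mu$ | $\mu$ | $1/2$ |
| up | $\sigma$ | $\sigma$ | $1/2+\omega/4$ |
| down | $\sigma$ | $\sigma+\mu$ | $1/4$ |

Pairs with a safe action have base reward $1/2$.

Given the types, draw $N=T^{29}$ policies, independently across policies and contexts. The first $M$ are the planted policies $\pi_1,\dots,\pi_M$, and the others are decoys. At each context, a policy picks each risky action with its rate in the table. With the remaining probability, which is at least $3/4$, it picks a uniformly random safe action. The oracle breaks ties by a fixed order that prefers decoys.

A pair is *owned by $j$* if it is rare and $\pi_j$ is the only planted policy containing it. We consider $M+1$ worlds with Bernoulli rewards.

- In world $0$, the mean of each pair is its base reward.
- In world $j\ge1$, pairs owned by $j$ have mean $1/2+\gamma$ instead.

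We write $\mathbb P_j$ and $\mathbb E_j$ for world $j$, including the random draw of types and policies.

Fix a learner with latency $J$ and work
$$W\le(\sigma M^3+M^2)/32. \tag{3.2}$$
In particular, $W\le T^3$.

### 3.2 EXPLORATION IS COSTLY WITHOUT PLANTED POLICIES

The *loss* of a round is $1/2$ minus the base reward of $(x_t,a_t)$. It can be negative. A round is a *probe* if $(x_t,a_t)$ is rare and belongs to no planted policy that was evaluated on $x_t$ during that decision.

A round is *fresh* if $x_t$ has not appeared in any earlier round, call or evaluation. At most $2T^5$ contexts ever appear, so the expected number of rounds that are not fresh is at most $2T^{-3}$.

**Lemma 1.** *In every world, conditionally on the past and on a fresh context, the expected loss of the round is at least $1/8$ times the probability that it is a probe.*

*Proof.* The types and policy values at a fresh context are independent of the past. Condition further on the learner's coins and on the results of its evaluations. These determine its action $a$. If $a$ is safe, the loss is zero and the round is not a probe. Suppose $a$ is risky, and condition also on the types of the other risky actions at $x_t$.

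Among the distinct policies evaluated on $x_t$, let $e$ planted policies and $d$ decoys pick $a$. Let $e_0$ planted policies and $d_0$ decoys pick safe actions. Let $\alpha_p$ be one minus the total planted rate of the other risky actions, and define $\alpha_q$ likewise for decoys. Both are at least $3/4+\sigma+\mu$.

Up to a common positive factor, the posterior probability that $(x_t,a)$ has the type with rates $(p,q)$ is
$$p^e\,q^d\,u(p)\,v(q),\qquad\text{where }\ u(p)=(1-p/\alpha_p)^{e_0},\quad v(q)=(1-q/\alpha_q)^{d_0},$$
with $0^0=1$. Adaptivity does not affect this formula, because the policies are independent given the types. Denote the four values by $\Lambda_{\rm dead},\Lambda_{\rm rare},\Lambda_{\rm up},\Lambda_{\rm down}$. Up to the same factor, the expected loss is
$$\Lambda=\tfrac12\Lambda_{\rm dead}+\tfrac14\big(\Lambda_{\rm down}-\omega\Lambda_{\rm up}\big).$$
We must show that $\Lambda\ge0$, and that $\Lambda\ge\Lambda_{\rm rare}/8$ when $e=0$.

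If $e=d=0$, then $\Lambda_{\rm dead}=1$ and the other three values lie in $[0,1]$. Hence $\Lambda\ge1/4\ge\Lambda_{\rm rare}/4$.

If $e+d\ge1$, then $e_0+d_0\le J-1$. Therefore
$$\frac{v(\sigma+\mu)}{v(\sigma)}=\Big(1-\frac{\mu}{\alpha_q-\sigma}\Big)^{d_0}\ge\omega,$$
and so
$$\Lambda_{\rm down}-\omega\Lambda_{\rm up}\ \ge\ \sigma^e\big((\sigma+\mu)^d-\sigma^d\big)\,u(\sigma)\,v(\sigma+\mu)\ \ge\ 0. \tag{3.3}$$
This settles the case $e\ge1$.

Finally, let $e=0$ and $d\ge1$. Then $(\sigma+\mu)^d-\sigma^d\ge\mu^d$. By (3.1),
$$u(\sigma)\,v(\sigma+\mu)\ge(1-2\sigma)^{e_0+d_0}\,v(\mu)\ge v(\mu)/2 .$$
So the left side of (3.3) is at least $\mu^dv(\mu)/2\ge\Lambda_{\rm rare}/2$. ∎

### 3.3 SMALL CALLS DO NOT FIND PLANTED POLICIES

Let $\chi=\mu^2/(\sigma+\mu)$. A call is *small* if its size is at most $1/(4\chi)=(\sigma M^2+M)/4$. By (3.2), at most $M/8$ calls are not small. A policy is *discovered* when the oracle first returns it.

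**Lemma 2.** *For each $j$, the probability in world $0$ that a small call discovers $\pi_j$ is at most $1/16$.*

*Proof.* Condition on the types. Let $\mathcal P$ and $\mathcal Q$ be the resulting laws on $A^X$ of a planted policy and of a decoy.

*The decoys form a net.* A *halfspace* is a set of the form $\{g\in A^X:\sum_{z\in g}w(z)>b\}$. Halfspaces have VC dimension at most $K|X|+1$. By Sauer's lemma there are at most $(K^{|X|}+1)^{K|X|+1}\le e^{2K^2|X|^2}$ of them. The number of decoys exceeds $3K^2|X|^2T^8$. So, except with probability $e^{-K^2|X|^2}$, every halfspace of $\mathcal Q$-measure above $T^{-8}$ contains a decoy. Condition on decoys with this property.

*The two laws are close on few pairs.* Fix a context. Let $p_a$ and $q_a$ be the probabilities of action $a$ under $\mathcal P$ and $\mathcal Q$. We claim that $(p_a-q_a)^2/q_a\le\chi$ for every $a$, reading $0/0$ as $0$. For risky actions this is visible in the table. For safe actions, $|p_a-q_a|\le K'\mu/(K-K')\le\mu$ and $q_a\ge1/(2K)\ge\sigma+\mu$.

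Take a set $I$ of actions and merge all actions outside $I$ into one outcome. The $\chi^2$-divergence of the merged $p$ from the merged $q$ is at most $4|I|\chi$. There are two cases.

- If $q(I)\le1/2$, then by Cauchy–Schwarz the merged outcome contributes $(p(I)-q(I))^2/(1-q(I))\le|I|\chi$. The outcomes in $I$ contribute at most $|I|\chi$ more.
- If $q(I)>1/2$, then $|I|>K/4$, because every $q_a\le2/K$. Merging does not increase the divergence, so it is at most $K\chi\le4|I|\chi$.

Now let $E\subseteq A^X$ be an event that depends only on which pairs of a given small call lie in the policy. Let $I_x$ be the set of actions that the call mentions at $x$. Independence across contexts and Cauchy–Schwarz give
$$\mathcal P(E)^2\le\mathcal Q(E)\prod_x\big(1+4|I_x|\chi\big)\le e\,\mathcal Q(E). \tag{3.4}$$

*Deleting $\pi_j$.* Run the learner with the same contexts, rewards and coins, but with $\pi_j$ removed from the oracle. In world $0$, this run is independent of $\pi_j$ given the types. It coincides with the true run until $\pi_j$ is discovered.

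If a small call discovers $\pi_j$, then $\pi_j$ strictly beats every decoy on some small call of the modified run. For each such call, the maps that strictly beat every decoy form a halfspace containing no decoy. Its $\mathcal Q$-measure is at most $T^{-8}$, so by (3.4) its $\mathcal P$-measure is at most $\sqrt e\,T^{-4}$. There are at most $T^3$ calls. The total probability is therefore at most $\sqrt e/T+e^{-K^2|X|^2}\le1/16$. ∎

### 3.4 REGRET ANALYSIS

**Lemma 3.** *A learner with latency $J$ that satisfies (3.2) has expected regret at least $(KT)^{2/3}M^{-1/3}/5000$ on some instance with $T^{29}$ policies.*

*Proof.* A given context carries a pair owned by $j$ with probability
$$\beta=\tfrac14K'\mu(1-\mu)^{M-1},\qquad\text{and}\qquad \frac{K}{33M}\le\frac{K'\mu}{11}\le\beta\le\frac K{8M}.$$
Since $1-\omega\le2\mu(J-1)$, (3.1) gives
$$\mathbb E_j\,\eta_D(\pi_j)=\frac12-\frac{K'\sigma(1-\omega)}{16}+\gamma\beta\ \ge\ \frac12-\frac{\gamma K'\mu}{32}+\gamma\beta\ \ge\ \frac12+\frac{\gamma\beta}2. \tag{3.5}$$

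Let $B$ be the total number of probes, and let $B_0=\lceil16\gamma\beta T\rceil$. Let $F_j$ be the event that $\pi_j$ is discovered while fewer than $B_0$ probes have occurred. We first find a $j$ for which $F_j$ is unlikely in world $j$.

Each call discovers at most one policy, and at most $M/8$ calls are not small. By Lemma 2,
$$\frac1M\sum_j\mathbb P_0(F_j)\le\frac18+\frac1{16}.$$

For each $j$, stop the run at the discovery of $\pi_j$, after the $B_0$-th probe, or after round $T$, whichever comes first. Let $n_j$ count the plays of pairs owned by $j$ up to that time. Each such play is a probe, because $\pi_j$ cannot yet be evaluated and no other planted policy contains the pair. A pair has at most one owner, so $\sum_jn_j\le B_0$.

Apply Lemma 10 (Appendix B) conditionally on the types and policies, and then average with Jensen's inequality. Since
$$\frac{\gamma^2B_0}M\le\frac{2\gamma^3KT}{M^2}+\frac{\gamma^2}M\le\frac1{1024},$$
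we obtain
$$\frac1M\sum_j\mathbb P_j(F_j)\le\frac3{16}+\sqrt{\frac{3\gamma^2B_0}{2M}}\le\frac14 .$$
Fix $j$ with $\mathbb P_j(F_j)\le1/4$. By Markov's inequality, the probability in world $j$ that $\pi_j$ is ever discovered is at most $1/4+\mathbb E_jB/B_0$.

We now bound the learner's reward in world $j$. Lemma 1 controls its base reward. Before $\pi_j$ is discovered, the learner collects the bonus $\gamma$ only on probes. Afterwards, it collects the bonus with probability at most $\beta$ in each fresh round. Each round that is not fresh changes this accounting by at most one. Hence
$$\mathbb E_j\sum_t r_t\ \le\ \frac T2-\frac{\mathbb E_jB}8+\gamma\,\mathbb E_jB+\gamma\beta T\Big(\frac14+\frac{\mathbb E_jB}{B_0}\Big)+\frac2{T^3}\ \le\ \frac T2+\frac{\gamma\beta T}4+\frac2{T^3}.$$
The last step uses $\gamma\le1/16$ and $\gamma\beta T/B_0\le1/16$.

By (3.5) and $\eta_D(\pi_{\max})\ge\eta_D(\pi_j)$, the expected regret is at least
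$$\frac{\gamma\beta T}4-\frac2{T^3}\ \ge\ \frac{(KT)^{2/3}M^{-1/3}}{2112}-\frac2{T^3}.$$
This implies the stated bound, because $(KT)^{2/3}M^{-1/3}\ge\sqrt{KT}\ge8$ and $T\ge32$. Some fixed choice of types and policies attains at least this average. ∎

Choosing $M$ gives the main result.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all $K\ge2$, $J\ge1$ and $1\le\rho\le c(T/K)^{1/6}$. If a learner with latency $J$ and work $W$ has expected regret at most $\rho\sqrt{KT}$ on every instance with $N\le T^{29}$ policies, then*
$$W\ \ge\ c\left(\frac{KT}{\rho^{6}}+\frac{(KT)^{3/2}}{\rho^{9}\,\big(K+\rho^2(J-1)\big)}\right).$$

*Proof.* Take $M=\lfloor\sqrt{KT}/(6000\rho)^3\rfloor$. If $c$ is small enough, then $M\ge4K$. The regret in Lemma 3 exceeds $\rho\sqrt{KT}$, so (3.2) must fail. Now substitute $M=\Theta(\sqrt{KT}/\rho^3)$, $\gamma=\Theta(\rho^{-2})$ and $1/\sigma=\Theta(K+\rho^2(J-1))$. ∎

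## 4 A MATCHING ALGORITHM

The lower bound suggests how extra latency can save work: the learner should use only part of a policy. Given an *anchor* policy $b$ and a set $Z$ of pairs, define the *patch* $\pi[Z]$ to play $\pi(x)$ if $(x,\pi(x))\in Z$, and $b(x)$ otherwise.

Algorithm 1 assigns each pair a level, and samples pairs of level $k$ at a rate proportional to $2^{-k}$. Exploring level $k$ takes up to $K2^k$ policies. If these are patched to that level, each can be found from a $2^{-k}$ fraction of the data. Recognizing the level of a pair costs about $K2^k$ evaluations, so the latency limit forces all levels from some $k_*$ on to be patched together.

Let $\nu$ be the product of the context distribution with counting measure on $A$. Thus $\nu(X\times A)=K$, and $\nu(\pi)=1$ for every policy. Below, $C$ is a sufficiently large absolute constant and $T\ge2$.

---

**Algorithm 1** PatchAndCover$(\Pi,\delta,K,T,J,\rho)$

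Define $H=\lceil\log_2T\rceil+1$, $\;L=\ln(NKT/\delta)$, $\;\kappa=1/(160H^3)$ and $\Gamma=CKH^4L$.

Let $k_*$ be the largest integer $k\ge0$ with $HK2^k\le J$, or $0$ if there is none.

Let $s_*$ be the smallest integer $s\ge0$ with $2^{-s}\le\rho^3\sqrt{\Gamma/T}$.

Start with any anchor $b_0$ returned by the oracle, levels $\ell_0\equiv0$, and the uniformly random rule $P_0$.

For each epoch $s=0,\dots,s_*$, set:

- $\epsilon=2^{-s}$ if $s<s_*$, and $\epsilon=\min\{2^{-s},\rho\sqrt{\Gamma/T}\}$ if $s=s_*$;
- $n=\lceil\Gamma/\epsilon^2\rceil$ and $\phi_s(z)=2^{-\ell_s(z)}/(2KH)$;
- for $0\le k\le s$, the *zone* $Z_k=\{\ell_s=k\}$ if $k<k_*$, and $Z_k=\{\ell_s\ge k_*\}$ otherwise.

Patches formed in epoch $s$ use the anchor $b_s$. Then do:

1. For $n$ rounds, let $a\sim P_s(x,\cdot)$ and toss a fair coin. On heads, play $a$ and set $g=-2r$. On tails, play $b_s(x)$ and set $g=2r$. After acting, keep the *record* $(z,g)$, where $z=(x,a)$, with probability $\phi_s(z)/P_s(z)$. For any set $Z$, define
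$$\hat F_Z(\pi)=\frac1n\sum_{\text{records with }z\in\pi\cap Z}\frac{g+\kappa\epsilon2^{\ell_s(z)}}{\phi_s(z)}.$$
2. Let $b_{s+1}$ minimize $\hat F_{X\times A}$ over $\Pi$. If $s=s_*$, play $b_{s+1}$ from now on.
3. If $\hat F_{Z_k}(\pi)\le-2\epsilon$ for some $k\le s$ and $\pi\in\Pi$, play $\pi[Z_k]$ from now on. Otherwise define the *prices* $\lambda_k(\pi)=3+\hat F_{Z_k}(\pi)/\epsilon>1$.
4. For each $k\le s$, start with an empty list $S_{s,k}$ and $U=\{\ell_s=k\}$, and repeat:
   - Play $b_s$ for $m_k=\lceil CL2^k\rceil$ rounds. Let $\hat\nu(\pi\cap U)$ be the fraction of their contexts $x$ with $(x,\pi(x))\in U$.
   - Find $\pi$ maximizing $2^k\hat\nu(\pi\cap U)-2\lambda_k(\pi)$.
   - If the maximum is not positive, exit the loop. Otherwise append $\pi$ to $S_{s,k}$ and replace $U$ by $U\setminus\pi$.
5. Set $\ell_{s+1}(z)=\ell_s(z)$ if some policy in $S_{s,\ell_s(z)}$ contains $z$, and $\ell_{s+1}(z)=\ell_s(z)+1$ otherwise.
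6. Define $P_{s+1}$ as follows. With probability $1/2$, follow $P_s$. Otherwise draw $k\in\{0,\dots,s\}$ and $i\in\{1,\dots,K2^k\}$ uniformly. Follow $\pi[Z_k]$ if $S_{s,k}$ has an $i$-th entry $\pi$, and follow $b_s$ if it does not.

---

The run ends at round $T$. If a list $S_{s,k}$ would exceed $K2^k$ entries, or the work would exceed the bound of Theorem 8, the algorithm *aborts* and plays a fixed action. Levels and rules are stored implicitly through the lists. Up to an additive constant, each objective in Steps 2–4 is a weighted count of pairs in $\pi$, so optimizing it takes one oracle call.

### ALGORITHM ANALYSIS

If $\rho\sqrt{\Gamma/T}>1$, the claimed regret bound is trivial and the algorithm plays a fixed action throughout. We assume otherwise. Note that $s_*\le H-1$.

Step 1 is well defined because $P_s\ge\phi_s$, which follows by induction. A pair whose level rises keeps at least half its probability. A pair that stays at level $k$ receives probability at least $1/(2HK2^k)$ in Step 6.

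Within an epoch, define
$$G_Z(\pi)=\eta_D(b_s)-\eta_D(\pi[Z]),\qquad V_Z(\pi)=\int_{\pi\cap Z}2^{\ell_s}\,d\nu .$$

**Lemma 5.** *With probability at least $1-\delta/2$, the following hold throughout the run, for all $\pi\in\Pi$.*

1. *For $Z=X\times A$ and for every zone $Z$,*
$$G_Z(\pi)-\epsilon/8\ \le\ \hat F_Z(\pi)\ \le\ G_Z(\pi)+2\kappa\epsilon V_Z(\pi)+\epsilon/8 .$$
2. *The zone $Z_k$ contains at most $n2^{-\min\{k,k_*\}}/H$ records.*
3. *In every iteration of Step 4, $\;|\hat\nu(\pi\cap U)-\nu(\pi\cap U)|\le\big(\nu(\pi\cap U)+2^{-k}\big)/2$.*

*Proof.* Each estimate uses new samples and concerns sets fixed before those samples are drawn. We apply Bernstein's inequality (Appendix A) conditionally on the past. There are at most $N\cdot\mathrm{poly}(K,T)$ estimates, so a confidence parameter $u=O(L)$ suffices for the union bound.

For part 1, given the context, the pair $z$ is recorded with probability $\phi_s(z)$. Its label $g$ has conditional mean $\mathbb E[r(b_s(x))-r(a)\mid x]$. So $\hat F_Z(\pi)$ is an average of $n$ independent terms with mean $G_Z(\pi)+\kappa\epsilon V_Z(\pi)$. Since $\epsilon2^{\ell_s}\le1$, the terms are bounded in absolute value by $6KH/\epsilon$ and have second moment at most $18KHV_Z(\pi)$. By the AM–GM inequality, the deviation is at most
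$$O\Big(\sqrt{\frac{KHL\,V_Z(\pi)}n}+\frac{KHL}{\epsilon n}\Big)\ \le\ \kappa\epsilon V_Z(\pi)+O\Big(\frac{KHL}{\kappa\epsilon n}\Big).$$
The last term is at most $\epsilon/8$ when $C$ is large.

For part 2, the count is binomial with mean at most half the stated bound, and the stated bound is at least $CL$.

For part 3, $\hat\nu(\pi\cap U)$ is an average of $m_k\ge CL2^k$ Bernoulli variables with mean $\nu(\pi\cap U)$. ∎

From now on we work on the event of Lemma 5.

**Lemma 6.** *Throughout the loop for level $k$, $\sum_{\pi\in S_{s,k}}\lambda_k(\pi)\le K2^k$, so the list never overflows. When the loop ends, $2^k\nu(\pi\cap U)\le5\lambda_k(\pi)$ for every $\pi\in\Pi$.*

*Proof.* An appended policy satisfies
$$2\lambda_k(\pi)<2^k\hat\nu(\pi\cap U)\le\tfrac32\,2^k\nu(\pi\cap U)+\tfrac12 .$$
Since $\lambda_k(\pi)>1$, this gives $\lambda_k(\pi)\le2^k\nu(\pi\cap U)$. The sets removed from $U$ are disjoint and have total measure at most $K$, which proves the first claim.

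At exit, every $\pi$ satisfies $\tfrac12\,2^k\nu(\pi\cap U)-\tfrac12\le2\lambda_k(\pi)$, which proves the second. ∎

**Lemma 7.** *At the start of each epoch $s$,*
$$\Delta_D(b_s)\le2^{-s},\qquad \Delta_D(P_s)\le(2s+1)2^{-s},\qquad V_{X\times A}(\pi_{\max})\le1+20H^2s .$$
*Moreover, Step 2 gives $\Delta_D(b_{s+1})\le\epsilon/2$, and a patch chosen in Step 3 has $\Delta_D\le0$.*

*Proof.* The three inequalities hold for $s=0$. Assume that they hold for $s$. Then $2\kappa V_{X\times A}(\pi_{\max})\le1/4$.

*The anchor.* By Lemma 5 and the choice of $b_{s+1}$,
$$\eta_D(b_s)-\eta_D(b_{s+1})-\frac\epsilon8\ \le\ \hat F_{X\times A}(\pi_{\max})\ \le\ \eta_D(b_s)-\eta_D(\pi_{\max})+\frac{3\epsilon}8 . \tag{4.1}$$
Hence $\Delta_D(b_{s+1})\le\epsilon/2$.

The remaining steps occur only when $s<s_*$, so $\epsilon=2^{-s}$ below. A patch chosen in Step 3 has $G_{Z_k}(\pi)\le-\epsilon$. Its reward is therefore at least $\eta_D(b_s)+\epsilon\ge\eta_D(\pi_{\max})$.

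*The exploration rule.* Lemma 5 gives $G_{Z_k}(\pi)\le\epsilon\lambda_k(\pi)$. By Lemma 6, for each $k$ the new branch of Step 6 has expected reward
$$\eta_D(b_s)-\frac1{K2^k}\sum_{\pi\in S_{s,k}}G_{Z_k}(\pi)\ \ge\ \eta_D(\pi_{\max})-2\epsilon .$$
So $\Delta_D(P_{s+1})\le\frac12(2s+1)2^{-s}+2^{-s}=(2s+3)2^{-s-1}$.

*The variance.* The distinct zones partition $X\times A$, and there are at most $H$ of them. Since $b_s\in\Pi$, (4.1) gives $\hat F_{X\times A}(\pi_{\max})\le3\epsilon/8$. The prices of $\pi_{\max}$ over the distinct zones thus sum to at most $4H$. All prices are positive, so each is at most $4H$.

Step 5 doubles $2^{\ell_s}$ exactly on the sets $U$ left by the loops of Step 4. By Lemma 6, $V_{X\times A}(\pi_{\max})$ grows by at most $\sum_{k\le s}5\lambda_k(\pi_{\max})\le20H^2$. ∎

Summing over epochs gives the upper bound.

**Theorem 8.** *For all $J\ge1$ and $\rho\ge1$, Algorithm 1 has latency at most $J$ and work*
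$$O\left(T+\frac{KT}{\rho^6}+\frac{(KT)^{3/2}}{\rho^9(K+J)}\right).$$
*On every instance, with probability at least $1-\delta$, its regret is $O\big(\rho\,\ln^3T\,\sqrt{KT\ln(NKT/\delta)}\big)$.*

*Proof.* *Latency.* In each round, the coins select a uniform action, an anchor or a single patch before anything is evaluated. On tails in Step 1, the action $a$ is computed after acting.

If $k_*=0$, every zone is $X\times A$, so one evaluation suffices. Otherwise, a patch from epoch $s$ needs $\min\{\ell_s(z),k_*\}$ for one pair $z$. We replay Step 5 for the earlier epochs and stop once the level reaches $k_*$. This scans at most $H$ lists, each of length at most $K2^{k_*-1}$. Including the policy and its anchor, the number of evaluations is at most $HK2^{k_*}\le J$.

*Work.* Fix an epoch $s<s_*$. Steps 3 and 4 make at most $K2^k+2$ calls for level $k$. Each contains the records in $Z_k$ and at most $Km_k=O(n2^{-k}/H)$ further pairs. By Lemma 5, the work of the epoch is
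$$O\Big(n+\frac{Kn}H\sum_{k\le s}2^{k-\min\{k,k_*\}}\Big)=O\Big(Kn+\frac{Kn\,2^{s-k_*}}H\Big).$$
The definition of $k_*$ gives $2^{-k_*}\le\min\{1,2HK/J\}\le3HK/(K+J)$. We also have $n=O(\Gamma4^s)$ and $2^s<\rho^{-3}\sqrt{T/\Gamma}$. Summing the geometric series and using $\Gamma\ge K$ gives the last two terms of the bound. The final epoch makes one call, of size at most $T$. So the algorithm does not abort on the event of Lemma 5.

The oracle returns $O(K2^{s_*})=O(\sqrt{KT})$ policies in all. Each is evaluated at most once per observed context. These $O(T\sqrt{KT})$ evaluations do not count as work, and they respect the limit in Section 2.2.

*Regret.* By Lemma 7, each round of epoch $s$ has conditional expected regret at most $2H2^{-s}$. There are three contributions.

- An epoch $s<s_*$ lasts $n+\sum_{k\le s}(K2^k+1)m_k=O(\Gamma4^s)$ rounds at most. Together these epochs contribute $O(H\sqrt{\Gamma T})$.
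- In the final epoch, $\epsilon\ge\frac12\rho\sqrt{\Gamma/T}$. It lasts $O(T/\rho^2)$ rounds, each costing at most $2H\rho^3\sqrt{\Gamma/T}$. It contributes $O(\rho H\sqrt{\Gamma T})$.
- The rounds after a commitment in Step 2 or Step 3 contribute at most $\rho\sqrt{\Gamma T}$.

By Azuma's inequality, with probability at least $1-\delta/2$ the regret exceeds the sum of these conditional expectations by at most $O(\sqrt{TL})$. The total is $O(\rho H\sqrt{\Gamma T})=O(\rho H^3\sqrt{KTL})$. ∎

## References

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*, 2014.

I. Attias, S. Hanneke, and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

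V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3), 1979.

C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? arXiv:2406.11667, 2024.

M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient optimal learning for contextual bandits. In *UAI*, 2011. arXiv:1106.2369.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

J. Langford and T. Zhang. The epoch-greedy algorithm for contextual multi-armed bandits. In *NIPS*, 2007.

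T. V. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162, 2027.

P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

A. Swaminathan and T. Joachims. Counterfactual risk minimization: Learning from logged bandit feedback. In *ICML*, 2015.

V. Syrgkanis, H. Luo, A. Krishnamurthy, and R. E. Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. In *NIPS*, 2016.

B. Zadrozny, J. Langford, and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. In *ICDM*, 2003.

## A Concentration Inequality

We use Bernstein's inequality in the following standard form.

**Theorem 9.** *Let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_i|\le b$ and $\mathbb EY_i^2\le v$. For every $u>0$, with probability at least $1-2e^{-u}$,*
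$$\Big|\frac1n\sum_iY_i-\mathbb EY_1\Big|\le\sqrt{\frac{2vu}n}+\frac{2bu}n .$$

## B Change of Measure

This is the argument of Auer et al. (2002), stated for a stopped run.

**Lemma 10.** *Let $\mathbb P$ and $\mathbb P'$ describe a learner on two instances with Bernoulli rewards. Suppose the instances differ only in that the pairs in a set $O$ have mean $1/2$ in the first and $1/2+\gamma$ in the second, where $0\le\gamma\le1/4$. Let $F$ be an event determined by the run up to a stopping time, and let $n$ count the plays in $O$ up to that time. Then*
$$\mathbb P'(F)\le\mathbb P(F)+\sqrt{\tfrac32\gamma^2\,\mathbb E n},$$
*where the expectation is under $\mathbb P$.*

*Proof.* Contexts, coins, oracle answers and evaluations have the same conditional laws in both instances. By the chain rule, the relative entropy between the stopped runs is $-\frac12\ln(1-4\gamma^2)\,\mathbb En\le3\gamma^2\,\mathbb En$. Pinsker's inequality completes the proof. ∎
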